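# Inference in layered networks with error $N^{-r}$ in time $N^{o(r)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study layered Bayesian networks with $N$ nodes per layer, generalized linear local models and weights of size $O(1/N)$. The algorithm of Nguyen and Jordan approximates the expectation of a product of a fixed number of output nodes to within $N^{-r}$, up to logarithmic factors, in time $N^{2r-1}$. We give a deterministic algorithm with error $O(N^{-r})$ and running time $N^{o(r)}$. For binary networks with conditional probabilities bounded away from 0 and 1, the same trade-off holds in *relative* error for arbitrary evidence, however many nodes are observed. We also show that an exponent independent of $r$ would allow cliques of every fixed size to be counted with one common polynomial exponent.

## 1 Introduction

Exact inference is out of reach in large, densely connected Bayesian networks. When every weight is small, however, the input to each node is concentrated, and this permits approximations with provable error. The question is how much accuracy a given amount of computation can buy.

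Kearns and Saul (1998, 1999) obtained error $O(\sqrt{\ln N/N})$ from large deviation bounds. Ng and Jordan (2000) reached $O(N^{-(k+1)/2})$ for two layers with a Taylor expansion of order $k$. Nguyen and Jordan (2003) treated any fixed depth and general exponential families. Their algorithm MF($k$) takes time $O(N^{\max\{k,2\}})$, and their Theorem 5 bounds its error by $O(((\ln N)^3/N)^{(k+1)/2})$. For large $k$, error $\epsilon$ thus costs roughly $\epsilon^{-2}$, as it does for forward sampling. Since the error is absolute, the bound is informative only for $O(\ln N)$ observed binary nodes.

Later guarantees concern neighboring models. Wu et al. (2026) outperform sampling by propagating cumulants through wide networks with random weights. Koehler, Lee and Risteski (2022) give randomized relative approximations for approximately low-rank Ising models. Yi (2026) gives a deterministic scheme for zero-field Ising models with couplings $O(1/N)$ under a spectral condition. Yin and Zhang (2026) do so for pairwise models of unbounded degree at high temperature. The time bounds of these three counting schemes contain a fixed power of $1/\epsilon$.

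We show that for layered networks with worst-case weights, the power of $1/\epsilon$ tends to zero along $\epsilon=N^{-r}$. For each fixed $r$, error $O(N^{-r})$ is attainable deterministically in time $O(N^{h(r)})$, where

$$h(r)\le \frac r2+2\quad\text{for all } r,\qquad h(r)=O\!\left(\frac{r(\ln\ln r)^{5/2}}{\sqrt{\ln r}}\right)\quad\text{as } r\to\infty. \tag{1}$$

This is Theorem 5. Theorem 8 gives relative error $O(N^{-r})$ for arbitrary evidence in binary networks, at an extra cost $N^{K}$ with $K$ independent of $r$. Neither theorem needs a spectral or high-temperature condition.

Our contribution is to reduce both inference problems to sums over graphs with only $O(r)$ edges. Expansions of this general kind are familiar in physics and in the theory of wide networks (Plefka, 1982; Hanin, 2022). The sublinear exponent then comes from Proposition 4, for which we claim no novelty. Savings of a factor $\sqrt{\log}$ in the exponent originate in the 2026 refutations of the exponential time hypothesis and its counting version; see Ring CSPs (2026) and the preprints cited there. The form of those bounds guided the self-contained proof given here.

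Section 2 sets up the model and Section 3 introduces the graph sums. Section 4 contains the algorithms and the main theorems. Section 5 proves the hardness result, and Section 6 concludes.

## 2 Generalized linear models

The network has $L$ layers of $N$ nodes. Node $a$ receives the input $\eta_a=\sum_j\theta_{aj}X_j$ from the preceding layer, where $|\theta_{aj}|\le\tau/N$. In the first layer, $\eta_a=0$. Given the earlier layers, the nodes of a layer are independent, and the law of $X_a$ is determined by $\eta_a$. Its conditional mean is $f_a(\eta_a)$. The laws may vary with $a$, which allows for biases. Define, layer by layer,

$$\mu_a=\sum_j\theta_{aj}p_j,\qquad p_a=f_a(\mu_a),\qquad \beta_a=\eta_a-\mu_a .$$

All parameters other than $N$ are fixed. Constant factors may depend on them, including $r$, but not on the individual weights or the evidence. Running time counts arithmetic operations and evaluations of elementary functions and of derivatives of the conditional moments. We write $\|\cdot\|_q$ for the $L^q$ norm.

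Fix $\rho>0$. Call a function $g$ *regular at $a$* if

1. $\|g(\eta_a)\|_q=O(1)$ for every $q<\infty$, and
2. $g$ and each of its derivatives are $O(1)$ on $[\mu_a-\rho,\mu_a+\rho]$, after smooth extension if necessary.

Sums and products of regular functions are regular.

**Assumption A.** For each $b\ge1$, the function $\eta\mapsto E[X_a^b\mid\eta_a=\eta]$ is regular at $a$, uniformly in $a$.

In a canonical generalized linear model with scale $\phi$, the conditional cumulants are $\phi^{b-1}f^{(b-1)}$. Condition 2 is then the usual smoothness of the response function. Condition 1 holds for bounded variables, and whenever the conditional moments grow polynomially in $\eta$.

Some moment condition is unavoidable. Take three Poisson layers with $f=\exp$ and all weights $1/N$, and let $S$ be the sum of the first layer. An output node has conditional mean at least $\exp(e^{S/N})$ given $S$, so its mean is infinite.

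**Lemma 1** *Under Assumption A, $\|\beta_a\|_q=O(N^{-1/2})$ for every $q$. If $g$ is regular at $a$, then for every $k\ge1$,*

$$\Big\|g(\eta_a)-\sum_{d<k}g^{(d)}(\mu_a)\beta_a^d/d!\Big\|_q=O(N^{-k/2}).$$

**Proof:** The remainder is at most $C|\beta_a|^k(1+|g(\eta_a)|)$ in absolute value. This follows from Taylor's theorem if $|\beta_a|\le\rho$, and from the triangle inequality otherwise. By Cauchy–Schwarz, the first claim at a node therefore implies the second.

The first claim is trivial in layer 1. For the inductive step, write

$$\beta_a=\sum_j\theta_{aj}(X_j-f_j(\eta_j))+\sum_j\theta_{aj}(f_j(\eta_j)-f_j(\mu_j)).$$

The terms of the first sum are conditionally independent and centered. For $q\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities bound its norm by

$$C_q\Big(\sum_j\theta_{aj}^2\|X_j-f_j(\eta_j)\|_q^2\Big)^{1/2}=O(N^{-1/2}).$$

The second sum has norm $O(N^{-1/2})$ by the case $k=1$ in the preceding layer. ■

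## 3 Higher order expansion (diagrams)

The delta method requires joint moments of the $\beta_a$. We represent these by graphs instead of storing them. Let $\kappa_{j,b}(\eta)$ be the $b$th cumulant of $X_j-p_j$ given $\eta_j=\eta$. It is regular at $j$. For nodes $i_1,\dots,i_s$ of layer $l$, not necessarily distinct, the moment–cumulant formula and conditional independence give

$$E\Big[\prod_{t=1}^s\beta_{i_t}\,\Big|\,\text{layers }1,\dots,l-2\Big]=\sum_{\pi}\prod_{B\in\pi}\sum_j\kappa_{j,|B|}(\eta_j)\prod_{t\in B}\theta_{i_tj}. \tag{2}$$

Here $\pi$ ranges over the partitions of $\{1,\dots,s\}$ and $j$ over layer $l-1$.

A *diagram* is a multigraph, with loops allowed, whose size does not depend on $N$. Each vertex $u$ has a set of at most $LN$ labels and a table $\varphi_u$. Each edge has its own table $\psi$. The *value* of the diagram is

$$\sum_{(i_u)}\ \prod_u\varphi_u(i_u)\prod_{\text{edges }uu'}\psi_{uu'}(i_u,i_{u'}),$$

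where the sum is over all labelings. Its *excess* is the sum, over connected components, of $\max\{0,\#\text{edges}-\#\text{vertices}\}$. Let $\omega=2.38$, so that $N\times N$ matrices can be multiplied in time $O(N^\omega)$.

**Lemma 2** *In time $O(N^\omega)$, a diagram of excess $c$ can be reduced to a scalar times a diagram on a simple graph, possibly empty, with all degrees at least 3 and at most $3c$ edges. Its value can be computed in time $O(N^{\lfloor c/2\rfloor+\omega})$.*

**Proof:** Apply the following operations for as long as possible:

- absorb a loop into its vertex table;
- merge parallel edges by multiplying their tables entrywise;
- sum out a vertex of degree at most 1;
- replace a vertex of degree 2 by an edge, using one matrix product.

None raises the excess or any degree. The resulting graph has $\sum_u(\deg u-2)\le2c$. Since $\deg u\le3(\deg u-2)$, it has at most $3c$ edges.

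If the graph is not empty, enumerate the labels of one vertex, delete that vertex, and reduce again. The vertex has at least three neighbors, each of degree at least 3, so $\sum_u\max\{0,\deg u-2\}$ falls by at least 4. The recursion therefore has depth at most $\lfloor c/2\rfloor$. ■

## 4 Approximate inference for layered Bayesian networks

We first approximate $E[X_{a_1}\cdots X_{a_m}]$ for a fixed number $m$ of distinct output nodes. Stage 1 turns this expectation into diagrams, and stage 2 evaluates them. Section 4.3 then treats arbitrary evidence.

### 4.1 Algorithm stage 1: Expanding the expectation into diagrams

**Proposition 3** *Under Assumption A, $E[X_{a_1}\cdots X_{a_m}]$ is within $O(N^{-r})$ of the sum of $O(1)$ diagrams, which can be constructed in time $O(N^2)$. They are trees if $r=1$, and have excess at most $r-2$ if $r\ge2$.*

**Proof:** A *term at layer $l$* is a connected diagram with the following structure. It has a root with a single label, and $\mathsf v$ other vertices, each labeled by the nodes of one layer. It has $\mathsf e\ge\mathsf v$ edges, whose tables are weights $\theta$. Its vertex tables are $O(1)$. In addition, its summand is multiplied by a bounded number of factors $\beta_i$ from layer $l$, where each $i$ is a query node or the label of a vertex.

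The desired expectation is $E\prod_tf_{a_t}(\eta_{a_t})$. Apply Lemma 1 with $k=2r$ to each factor. Up to $O(N^{-r})$, we obtain the expectation of a sum of $O(1)$ terms at layer $L$, each consisting of the root alone.

Given a term at layer $l\ge2$, apply (2). Each block $B$ becomes a new vertex, joined to the existing diagram by $|B|\ge1$ edges. Then replace each $\kappa_{j,|B|}(\eta_j)$ by its Taylor polynomial of degree $2r-1$. By Lemma 1 and Hölder's inequality, the error is $O(N^{-\mathsf e-r})$ for each of the $N^{\mathsf v}$ labelings, hence $O(N^{-r})$ in all. The result is a sum of $O(1)$ terms at layer $l-1$.

At layer 1 every $\beta_i$ vanishes, so only ordinary diagrams remain. Each has value $O(N^{\mathsf v-\mathsf e})$, and we discard those with $\mathsf e-\mathsf v\ge r$. The others are connected, with $\mathsf v+1$ vertices and at most $\mathsf v+r-1$ edges. ■

### 4.2 Algorithm stage 2: Evaluating the diagrams

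Step 3 of the next proof interpolates parity on the middle layers of a cube. This device comes from work on matrix rigidity (Alman and Williams, 2017; see also Dvir and Liu, 2019).

**Proposition 4** *There is an absolute constant $C$ such that, for every sufficiently large fixed $\mathsf e$, a diagram on a simple graph with $\mathsf e$ edges and all degrees at least 3 can be evaluated exactly and deterministically in time $O(N^{w})$, where $w=C\mathsf e(\ln\ln\mathsf e)^{5/2}/\sqrt{\ln\mathsf e}$.*

**Proof:** In this proof the constants in $O(\cdot)$ are absolute.

*Step 1: a sum of minors.* Absorb each vertex table into an incident edge, and encode labels by $\nu=\lceil\log_2LN\rceil$ bits. Make one *box* for each edge. For each vertex, join the boxes of its incident edges in a directed cycle of *cables*, each consisting of $\nu$ one-bit *wires*.

A box then has one incoming and one outgoing cable for each endpoint of its edge. Its value is zero unless, for each endpoint, these two cables carry the same valid label. In that case its value is the corresponding entry of the edge table.

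There are $2\mathsf e$ cables and $n=2\mathsf e\nu$ wires. Order the wires cable by cable. For sets of wires $S,T$, let $\Phi(S,T)$ be the product of the box values when each box reads its outgoing bits from the indicator of $S$ and its incoming bits from that of $T$. The value of the diagram is

$$\sum_S\Phi(S,S)=\sum_{S,T}\det I[S,T]\,\Phi(S,T). \tag{3}$$

Here $I$ is the $n\times n$ identity, and non-square minors are read as zero. We associate a row with the box at the tail of its wire, and a column with the box at the head.

*Step 2: addresses.* Put $d=\lfloor\frac14\log_2\mathsf e\rfloor$. Give each box an address in $\{0,1\}^d$, and let $n_{\alpha\alpha'}$ count the cables from address $\alpha$ to address $\alpha'$.

For independent uniform addresses, $n_{\alpha\alpha'}$ has mean $2\mathsf e/4^d$. Its variance is at most $14\mathsf e/4^d$, because a cable shares a box with at most six others. Hence some assignment satisfies

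$$\sum_{\alpha,\alpha'}\big|n_{\alpha\alpha'}-2\mathsf e/4^d\big|\le2^d\sqrt{14\mathsf e}=O(\mathsf e^{3/4}). \tag{4}$$

We find one by enumeration, at a cost independent of $N$. Rows and columns inherit the addresses of their boxes.

*Step 3: splitting the identity.* Put $D=2\sqrt{d\ln d}$. We construct a decomposition

$$I=M+\Lambda,\qquad\operatorname{rank}\Lambda=O(n/d^2), \tag{5}$$

in which an entry of $M$ vanishes whenever its row and column addresses differ in more than $D$ coordinates.

For $\sigma\in\{0,1\}^d$, let $P_\sigma$ be the permutation matrix of $\alpha\mapsto\alpha\oplus\sigma$. Let $F_j$ be the permutation matrix that flips coordinate $j$, and set $A_\sigma=\sum_{j:\sigma_j=1}(\mathrm{Id}-F_j)/2$. The characters of the cube diagonalize all these matrices. Over a uniformly chosen character, the eigenvalue $t$ of $A_\sigma$ is Binomial$(|\sigma|,1/2)$, and the eigenvalue of $P_\sigma$ is $(-1)^t$.

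Choose a polynomial $q$ of degree at most $D$ that equals $(-1)^t$ at the integers with $|t-|\sigma|/2|\le D/2$. By Hoeffding's inequality,

$$\operatorname{rank}(P_\sigma-q(A_\sigma))\le 2\cdot2^d/d^2 .$$

Moreover, $q(A_\sigma)$ vanishes between addresses at distance greater than $D$.

For each ordered pair of addresses, retain $n_0=\lfloor2\mathsf e/4^d\rfloor$ of its cables, or all of them if there are fewer. By (4), only $O(\mathsf e^{3/4})$ cables are left out. For each $\sigma$, divide the retained cables with $\alpha\oplus\alpha'=\sigma$ into $n_0$ batches, so that tail addresses are distinct within a batch.

For one batch and one bit position, the corresponding diagonal block of $I$ is a submatrix of $P_\sigma$. On this block let $M$ be the same submatrix of $q(A_\sigma)$. Set all other entries of $M$ to zero. Then

$$\operatorname{rank}(I-M)\le\nu\big(2^dn_0\cdot2\cdot2^d/d^2+O(\mathsf e^{3/4})\big)=O(n/d^2),$$

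which proves (5).

*Step 4: every monomial has a small exponent.* Put $b=\lceil\log_2d\rceil$ and $g=\lfloor d/b\rfloor$. Choose disjoint sets $B_1,\dots,B_g$ of $b$ coordinates each. Form $M(z)$ by multiplying each entry of $M$ by $z_j$ for every $j$ such that its two addresses differ on $B_j$. Define

$$\Psi(z)=\sum_{S,T}\det(M(z)+\Lambda)[S,T]\,\Phi(S,T).$$

By (3), we need $\Psi(1,\dots,1)$.

Each entry of $M(z)$ has degree at most $D$, so $\Psi$ has total degree at most $Dn$. In every monomial, some variable therefore has exponent at most $t_0=\lfloor Dn/g\rfloor$. It suffices to compute $\Psi$ modulo $z_j^{t_0+1}$ for each $j$, since this reveals every coefficient.

The degree in each variable is at most $n$. For fixed $\mathsf e$, arithmetic with these polynomials costs a power of $\ln N$. So does computing a minor, by interpolation.

*Step 5: factorization.* Fix $j$. Sort boxes, rows and columns into $2^b$ classes according to their addresses on $B_j$. By (4), a class contains $O(n/d)$ rows and columns. Write $M(z)=M_0+z_jM_1$, where $M_0$ consists of the entries whose row and column lie in the same class. Laplace expansion gives

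$$\det(M(z)+\Lambda)[S,T]=\sum_{S'\subseteq S,\ T'\subseteq T}\pm\det(z_jM_1+\Lambda)[S',T']\prod_c\det M_0[S_c,T_c], \tag{6}$$

where $S_c$ and $T_c$ are the parts of $S\setminus S'$ and $T\setminus T'$ in class $c$.

A minor of $z_jM_1+\Lambda$ of size greater than $t_0+\operatorname{rank}\Lambda$ is divisible by $z_j^{t_0+1}$. We therefore enumerate only pairs $S',T'$ of size at most $\gamma n$, where $\gamma=O((\ln d)^{3/2}/\sqrt d)$. The number of such pairs is

$$2^{O(n\gamma\ln(1/\gamma))}=2^{O(n(\ln d)^{5/2}/\sqrt d)}.$$

The sign in (6) is the sign of the concatenation $(S',S_1,S_2,\dots)$ as a permutation of $S$, times the analogous sign for $T$. Once $S'$ is fixed, the inversions between $S'$ and $S_c$ depend on $S_c$ alone. For $c\ne c'$, the sets $S_c$ and $S_{c'}$ occupy different cables. The parity of the number of inversions between them is thus determined by the parity of the size of $S\setminus S'$ within each cable. The same holds for $T$. We enumerate these $4\mathsf e$ parities too, at a cost factor independent of $N$.

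With $S'$, $T'$ and the parities fixed, the sign, the parity constraints, the product of minors and $\Phi$ all factor over the classes. The remaining sum is a product of $2^b$ sums, each with $2^{O(n/d)}$ terms, and we compute these directly.

The total cost is $2^{O(n(\ln d)^{5/2}/\sqrt d)}$, times a factor polynomial in $\ln N$ for fixed $\mathsf e$. Substituting the values of $n$ and $d$ finishes the proof. ■

By Lemma 2 and Proposition 4, there is a function $h\ge\omega$ satisfying (1), independent of the network, such that every diagram of excess less than $r$ can be evaluated in time $O(N^{h(r)})$.

**Theorem 5** *Under Assumption A, for every fixed integer $r\ge1$, a deterministic algorithm computes $E[X_{a_1}\cdots X_{a_m}]$ with absolute error $O(N^{-r})$ in time $O(N^{h(r)})$, where*

$$h(r)=O\big(r(\ln\ln r)^{5/2}/\sqrt{\ln r}\big)=o(r).$$

*The same error is attainable in time $O(N^2)$ for $r=1$, and in time $O(N^{\lfloor r/2\rfloor-1+\omega})$ for $r\ge2$.*

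**Proof:** Evaluate the diagrams of Proposition 3. Trees need only matrix–vector products. The other bounds follow from Lemma 2 and the definition of $h$. ■

The gain is already visible at low orders. In the following comparison, MF is also allowed its logarithmic factors in the error.

| Error | Time of MF($2r-1$) | Time in Theorem 5 |
|---|---|---|
| $N^{-2}$ | $N^3$ | $N^{2.38}$ |
| $N^{-3}$ | $N^5$ | $N^{2.38}$ |
| $N^{-5}$ | $N^9$ | $N^{3.38}$ |
| $N^{-r}$ | $N^{2r-1}$ | $N^{o(r)}$ |

### 4.3 Computing conditional probabilities under arbitrary evidence

**Assumption B.** The nodes are binary. On an interval containing all possible values of $\eta_a$, each derivative of $f_a$ is $O(1)$, and $\lambda\le f_a\le1-\lambda$ for a fixed $\lambda>0$.

This covers logistic nodes with bounded biases, and noisy-OR nodes with leak probabilities bounded away from 0 and 1.

Fix the values of any set of nodes, and let $Z$ be the probability of this evidence. It may be exponentially small, and the posterior may have several modes. We first split $Z$ into concentrated pieces by placing a grid on a few dominant directions, an idea used for Ising models by Koehler, Lee and Risteski (2022). In each piece we keep the quadratic part of the exponent unexpanded, as Yi (2026) also does.

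Number the unobserved nodes $1,\dots,n$, and let $\Theta$ be the $LN\times n$ matrix of weights leaving them. Put $u_a=\ln(f_a/(1-f_a))$ and $w_a=\ln(1-f_a)$. Then

$$Z=\sum_{x\in\{0,1\}^n}e^{H(x)},\qquad H(x)=\sum_a\{x_au_a(\eta_a(x))+w_a(\eta_a(x))\},$$

and this formula defines $H$ on all of $[0,1]^n$.

In this subsection, $p\in[0,1]^n$ denotes a center adapted to the evidence, and $Y=X-p$. At an observed node, $x_a=p_a$ is the observed value and $Y_a=0$. We write $u_a^{[j]}$ for $u_a(\eta_a(X))$ minus its Taylor terms of degree less than $j$ about $\eta_a(p)$, and likewise $w_a^{[j]}$.

**Lemma 6** *Under Assumption B there is a constant $K_0$, independent of $r$, such that in time $O(N^{K_0})$ one can write*

$$Z=(1+O(N^{-r}))\sum_zc_zE_z[e^{Q+R}]$$

*with $O(N^{K_0})$ explicit coefficients $c_z>0$. Under $E_z$, the $X_i$ are independent Bernoulli variables whose means $p_i$ are bounded away from 0 and 1. Uniformly in $z$:*

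1. *$Q=\frac12Y^TJY$, where $J$ is symmetric, has entries $O(1/N)$, and satisfies $J\preceq I$;*
2. *$R=\sum_a\{Y_au_a^{[2]}+p_au_a^{[3]}+w_a^{[3]}\}$;*
3. *$W=\max\{1,e^Q,e^{Q+R}\}$ satisfies $E_zW^2=O(1)$.*

**Proof:** We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). There is an absolute $c_0>0$ such that, for independent centered $Y_i\in[-1,1]$, any matrix $B$ and any $t\ge0$,

$$P(|Y^TBY-EY^TBY|>t)\le2\exp\big(-c_0\min\{t^2/\|B\|_F^2,\ t/\|B\|_{\rm op}\}\big).$$

Put $\delta=\min\{1/2,c_0/3\}$.

*Dominant directions.* For a large enough constant $C$, consider the quadratic form

$$q_p(y)=\sum_ay_au_a'(\eta_a(p))(\Theta y)_a+C|\Theta y|^2 .$$

By Taylor's theorem it is an upper bound for $\frac12y^T\nabla^2H(p)y$. When $p+y\in[0,1]^n$, it is also an upper bound for $H(p+y)-H(p)-\nabla H(p)\cdot y$. Its matrix has entries $O(1/N)$, and

$$q_p(y)\le\tfrac\delta2|y|^2+C_1|\Theta y|^2$$

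for a constant $C_1$ independent of $p$.

Let the columns of $V$ be the left singular vectors of $\Theta$ whose squared singular values exceed $\delta/(4C_1)$. Since $\|\Theta\|_F^2\le L\tau^2$, their number $k$ is at most $4C_1L\tau^2/\delta$. The matrix $U=\sqrt{C_1}V^T\Theta$ has entries $O(N^{-1/2})$, and

$$q_p(y)-|Uy|^2\le\delta|y|^2. \tag{7}$$

There is slack in (7), so a numerical approximation to $V$ suffices.

*The grid.* Let $z$ range over the $O(N^k)$ points of $N^{-1/2}\mathbb Z^k$ with $|z|_\infty\le C_2\sqrt N$. We have $|Ux|=O(\sqrt N)$ on the cube. For large $C_2$, Poisson summation and a Gaussian tail bound therefore give, uniformly in $x$,

$$(\pi N)^{-k/2}\sum_ze^{-|Ux-z|^2}=1+O(e^{-N}).$$

It thus suffices to treat $\sum_xe^{H_z(x)}$ for each $z$, where $H_z(x)=H(x)-|Ux-z|^2$.

*The center.* On the cube, the first partial derivatives of $H_z$ are $O(1)$ and the second are $O(1/N)$. By (7), $\nabla^2H_z\preceq I$.

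Let $\mathrm{Ent}(p)$ be the entropy of the product Bernoulli law with means $p$. The Hessian of $H_z+\mathrm{Ent}$ is at most $-3I$. Its maximizer solves $\operatorname{logit}p=\nabla H_z(p)$, so it lies in a fixed box $[c,1-c]^n$. On this box the Hessian has bounded norm. Hence $O(\ln N)$ steps of projected gradient ascent find $p$ with

$$|\operatorname{logit}p-\nabla H_z(p)|_1=O(N^{-r}).$$

The product law gives $x$ the log-probability $-\mathrm{Ent}(p)+\operatorname{logit}p\cdot(x-p)$. Consequently

$$\sum_xe^{H_z(x)}=(1+O(N^{-r}))\,e^{H_z(p)+\mathrm{Ent}(p)}\,E_z\,e^{H_z(X)-H_z(p)-\nabla H_z(p)\cdot Y}.$$

With $J=\nabla^2H_z(p)$, the last exponent is exactly $Q+R$. This proves the representation and claims 1 and 2.

*Integrability.* Let $A$ be the symmetric matrix of the left side of (7). Both $Q$ and $Q+R$ are at most $Y^TAY$. Form $B$ from $A$ by replacing the eigenvalues below $-\delta$ by zero. Then

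$$A\preceq B,\qquad\|B\|_{\rm op}\le\delta,\qquad\|B\|_F\le\|A\|_F=O(1).$$

Also,

$$E_zY^TBY\le\sum_i|A_{ii}|+\operatorname{tr}(B-A)\le O(1)+\|A\|_F^2/\delta=O(1).$$

By Hanson–Wright, $P(Y^TBY>t)=O(e^{-3t})$, which proves claim 3. ■

Fix one piece and drop the subscript $z$. For $t\in[0,1]$, define $\langle F\rangle_t=E[e^{tQ}F]/E[e^{tQ}]$. Since $EQ=O(1)$, Jensen's inequality bounds the denominator away from zero. As $e^{tQ}\le W$, it follows that

$$|\langle F\rangle_t|=O(\|F\|_2). \tag{8}$$

A *marked diagram* has $\mathsf v$ vertices with tables $O(1)$ and $\mathsf e$ edges with tables $O(1/N)$. Of its vertices, $s$ are marked. A marked vertex is labeled by an unobserved node $i$, and it multiplies the summand by $Y_i$. The *order* of the diagram is $2(\mathsf e-\mathsf v)+s$. We call it *admissible* if every connected component has nonnegative order.

**Lemma 7** *A marked diagram $F$ of order $j$ has $\|F\|_q=O(N^{-j/2})$ for every $q$. If $F$ is admissible, then uniformly in $t$, $\langle F\rangle_t$ is within $O(N^{-r})$ of a sum of $O(1)$ unmarked diagrams of excess less than $r$. These can be constructed in time $O(N^3)$.*

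**Proof:** For even $q$, expand $EF^q$. A summand vanishes unless each of its $qs$ marked labels coincides with another. This leaves $O(N^{q\mathsf v-qs/2})$ summands, each of size $O(N^{-q\mathsf e})$, and proves the first claim.

For the second claim we remove marks by the cumulant expansion (see Khorunzhy, Khoruzhenko and Pastur, 1996). Let $\kappa_{i,b}$ now denote the $b$th cumulant of $Y_i$. Then

$$E[Y_i\psi(Y)]=\sum_{b=1}^M\frac{\kappa_{i,b+1}}{b!}E[\partial_i^b\psi]+O\Big(E\sup_{|y_i|\le1}|\partial_i^{M+1}\psi|\Big). \tag{9}$$

For polynomials of degree at most $M$ in $Y_i$, this is the moment–cumulant recursion. The general case follows by Taylor's theorem.

*Preparing a mark.* Let $\Sigma=\operatorname{diag}(\kappa_{i,2})$, $S=t\Sigma J$ and $\tilde Y=(I-S)Y$. We have $t\Sigma^{1/2}J\Sigma^{1/2}\preceq I/4$, and $\Sigma^{-1}$ is bounded. Therefore $\|(I-S)^{-1}\|_{\rm op}=O(1)$. The rows and columns of $S$ have length $O(N^{-1/2})$, so

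$$\Gamma=(I-S)^{-1}-I=S+S(I-S)^{-1}S$$

has entries $O(1/N)$.

At one marked vertex, substitute $Y=\tilde Y+\Gamma\tilde Y$. This gives two diagrams, and in the second the mark has moved to a new leaf. Orders of components and numbers of marks are unchanged. Each diagram has the form $\sum_i\tilde Y_i\phi_i(Y)$, where $\phi_i$ is a polynomial of degree at most $s-1$. Call the vertex labeled $i$ *active*.

*Removing the mark.* Apply (9) with $\psi=e^{tQ}\phi_i$. The part of the term $b=1$ that differentiates $e^{tQ}$ cancels the contribution of $-(SY)_i$. We obtain

$$\Big\langle\sum_i\tilde Y_i\phi_i\Big\rangle_t=\sum_i\kappa_{i,2}\langle\partial_i\phi_i\rangle_t+\sum_{b=2}^M\sum_i\frac{\kappa_{i,b+1}}{b!}\big\langle(\partial_i+t(JY)_i)^b\phi_i\big\rangle_t+\text{remainder}. \tag{10}$$

To bound the remainder, note that at most $s-1$ derivatives can fall on $\phi_i$, and that $\phi_i$ and its derivatives are $O(N^{\mathsf v})$. Since $J_{ii}=O(1/N)$,

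$$|\partial_i^be^{tQ}|\le C_be^{tQ}\big(|(JY)_i|+N^{-1/2}\big)^b .$$

Varying $Y_i$ within $[-1,1]$ changes $Q$ by $O(1)$ and $(JY)_i$ by $O(1/N)$. Moreover $\|(JY)_i\|_q=O(N^{-1/2})$. By (8), the remainder is $O(N^{\mathsf v+1-(M+2-s)/2})$. This is $O(N^{-r})$ for a large fixed $M$.

*Counting orders.* Erasing the active mark lowers the order by 1. Multiplication by $t(JY)_i$ attaches a marked leaf to the active vertex, which raises the order by 1. The operator $\partial_i$ gives a sum of terms, in each of which a marked vertex loses its mark and is identified with the active vertex. This also raises the order by 1.

Thus the first sum in (10) consists of diagrams with the same order and two fewer marks. The second consists of diagrams of higher order. The components involved in a step merge into one whose order is at least the sum of theirs, so admissibility is preserved.

Repeat the step, discarding diagrams of order at least $2r$. By (8) and the first claim, each of these contributes $O(N^{-r})$. Every step raises the order, or preserves it and removes marks. The process therefore stops after a number of steps that depends only on $r$ and the shape of $F$. The surviving diagrams are unmarked and admissible, so their excess equals $\mathsf e-\mathsf v$, which is less than $r$. ■

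**Theorem 8** *Under Assumption B there is a constant $K$, independent of $r$, with the following property. For every fixed integer $r\ge1$, the probability of any assignment to any set of nodes can be computed deterministically with relative error $O(N^{-r})$ in time $O(N^{K+h(r)})$. The same holds for the conditional probability of any such assignment given another.*

**Proof:** By Lemma 6, it suffices to approximate each quantity

$$Ee^{Q+R}=\langle e^R\rangle_1\prod_{t\in\{0,1/N,\dots,1-1/N\}}\langle e^{Q/N}\rangle_t \tag{11}$$

with relative error $O(N^{-r})$.

The form $Q$ is a marked diagram of order 0, namely one edge with both ends marked. Obtain $R_0$ from $R$ by expanding each $u_a$ and $w_a$ through degree $2r+1$ in $(\Theta Y)_a$. Since $\|(\Theta Y)_a\|_q=O(N^{-1/2})$, we have $\|R-R_0\|_q=O(N^{-r})$.

The polynomial $R_0$ is a sum of $O(1)$ stars with marked leaves. Each star has an unmarked center and at least three leaves, or a marked center and at least two. All have order at least 1, so $\|R\|_q=O(N^{-1/2})$.

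By Taylor's theorem,

$$\Big|e^{Q+R}-e^Q\sum_{j<2r}\frac{R^j}{j!}\Big|\le W|R|^{2r},\qquad\Big|e^{(t+1/N)Q}-e^{tQ}\sum_{j\le r}\frac{(Q/N)^j}{j!}\Big|\le W|Q/N|^{r+1}.$$

Together with $EW^2=O(1)$ and (8), these bounds give

$$\langle e^R\rangle_1=\sum_{j<2r}\frac{\langle R_0^j\rangle_1}{j!}+O(N^{-r}),\qquad\langle e^{Q/N}\rangle_t=1+\sum_{j=1}^r\frac{\langle Q^j\rangle_t}{j!N^j}+O(N^{-r-1}).$$

Products of diagrams are disjoint unions. The powers of $Q$ and $R_0$ are therefore sums of admissible diagrams, and Lemma 7 computes each bracket to within $O(N^{-r})$.

This determines the first factor of (11) to within $O(N^{-r})$, and each of the other $N$ factors to within $O(N^{-r-1})$. Every factor is $1+O(N^{-1/2})$, so the product has relative error $O(N^{-r})$.

Altogether we construct and evaluate $O(N^{K_0+1})$ diagrams of excess less than $r$, which gives the time bound. A conditional probability is zero if the two assignments conflict. Otherwise it is a ratio of two probabilities of the kind just computed. ■

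## 5 Hardness results

It is natural to ask whether the exponent must grow with $r$ at all. Let $\mathcal H$ be a fixed graph without isolated vertices, and let $G$ be a graph whose vertices are colored by those of $\mathcal H$. A *colorful copy* of $\mathcal H$ is a choice of one vertex of each color, such that colors adjacent in $\mathcal H$ receive vertices adjacent in $G$.

**Proposition 9** *Let $\mathcal H$ have an odd number $\mathsf e$ of edges, and put $r=8\mathsf e+1$. Suppose that the mean of one output node in three-layer logistic networks with $\tau=1$ and input means in $[1/4,3/4]$ can be computed to within $O(N^{-r})$ in time $O(N^\alpha)$, where $\alpha\ge2$. Then colorful copies of $\mathcal H$ in $n$-vertex graphs can be counted in time $O(n^{2\alpha})$.*

**Proof:** Take one input node for each vertex of $G$ and one extra input $X_0$, all with mean $p$. For each edge $\xi$ of $\mathcal H$, introduce variables $z_{\xi,1},\dots,z_{\xi,4}$.

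For each edge $ij$ of $G$ whose colors form $\xi$, add a hidden node with input

$$(z_{\xi,1}X_i+z_{\xi,2}X_j+z_{\xi,3}X_0)/N,$$

and connect it to the output with weight $z_{\xi,4}/N$. Pad the layers with disconnected nodes to a sufficiently large size $N=O(n^2)$. Let $f$ be the logistic function, $P(z)$ the output mean, and $D=4\mathsf e$.

The function $P$ is analytic and $O(1)$ on the complex polydisc $|z|_\infty\le1$. Indeed, $|f(\eta)|+|1-f(\eta)|=1+O(1/N)$ at each hidden node, and the input to the output node has modulus at most 1.

Differentiating once in each variable at zero shows that the coefficient of the product of all $D$ variables is

$$f^{(\mathsf e)}(0)f'''(0)^{\mathsf e}N^{-D}\,T(p),\qquad T(p)=\sum p^{\,1+\#\text{vertices covered}}. \tag{12}$$

The sum is over all choices of one edge of $G$ for each $\xi$. All odd derivatives of $f$ at zero are nonzero. The coefficient of $p^{1+|V(\mathcal H)|}$ in $T$ is the desired count.

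The quantity (12) is the coefficient of $t^D$ in

$$\tilde P(t)=\sum_{A\subseteq\{1,\dots,D\}}(-1)^{D-|A|}P(t1_A).$$

By Cauchy's estimates, at $t=j/N$ with $0\le j\le2D$, this function is within $O(N^{-2D-1})$ of its Taylor polynomial of degree $2D$. The assumed algorithm evaluates it at these points with the same accuracy.

Interpolation in $j$ now recovers $N^{-D}$ times (12) to within $O(N^{-2D-1})$, and hence $T(p)$ to within $O(1/N)$. Finally, interpolate at $2\mathsf e+2$ fixed values of $p$ and round. ■

Take $\mathcal H$ to be a clique, with a disjoint edge added if needed for parity. An exponent independent of $r$ would then count $k$-cliques, for every fixed $k$, with an exponent independent of $k$. We do not combine the reduction with the lower bound of Marx (2010), since that bound assumes the exponential time hypothesis.

## 6 Conclusions

Inference to accuracy $N^{-r}$ in a layered network reduces to sums over graphs with at most $3r$ edges. This removes the logarithmic factors from the bound of Nguyen and Jordan and lowers the time exponent from $2r-1$ to $o(r)$. Under Assumption B, it also replaces absolute error by relative error and removes the limit on the number of observed nodes.

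The results are asymptotic in $N$ for fixed $r$, and we report no simulations. The constants grow rapidly with $r$ and $L$, the exponent $K$ can be large, and Proposition 4 overtakes Lemma 2 only at very large $r$. The optimal growth of $h(r)$ remains open. Lemma 2 and Proposition 9 tie it, from above and below, to the cost of evaluating graph sums with $O(r)$ edges.

## References

J. Alman and R. Williams, Probabilistic rank and matrix rigidity, In *Proc. STOC*, 2017.

Z. Dvir and A. Liu, Fourier and circulant matrices are not rigid, In *Proc. CCC*, 2019.

B. Hanin, Random fully connected neural networks as perturbatively solvable hierarchies, arXiv:2204.01058, 2022.

M. Kearns and L. Saul, Large deviation methods for approximate probabilistic inference, In *Proc. UAI*, 1998.

M. Kearns and L. Saul, Inference in multilayer networks via large deviation bounds, *NIPS 11*, 1999.

A. Khorunzhy, B. Khoruzhenko and L. Pastur, Asymptotic properties of large random matrices with independent entries, *J. Math. Phys.*, 37, 1996.

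F. Koehler, H. Lee and A. Risteski, Sampling approximately low-rank Ising models: MCMC meets variational methods, arXiv:2202.08907, 2022.

D. Marx, Can you beat treewidth?, *Theory of Computing*, 6, 2010.

A. Ng and M. Jordan, Approximate inference algorithms for two-layer Bayesian networks, *NIPS 12*, 2000.

X. Nguyen and M. Jordan, On the concentration of expectation and approximate inference in layered networks, *NIPS 16*, 2003.

T. Plefka, Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model, *J. Phys. A*, 15, 1982.

[Ring CSPs] A refutation of #ETH via Ring CSPs, and its algorithmic consequences, arXiv:2612.34699, 2026.

M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, *Electron. Commun. Probab.*, 18, 2013.

W. Wu, V. Lecomte, M. Winer, G. Robinson, J. Hilton and P. Christiano, Estimating the expected output of wide random MLPs more efficiently than sampling, arXiv:2605.05179, 2026.

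Z. Yi, Diffuse Gaussian truncation for deterministic approximate counting, arXiv:2609.04079, 2026.

Y. Yin and X. Zhang, Deterministic approximate counting beyond bounded degree, arXiv:2611.41741, 2026.
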